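# The price of optimal regret in online aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk's aggregating algorithm has the smallest possible regret, $\log M$ for $M$ experts in suitable units, but its batch version has deviations of order $n^{-1/2}$. Bernstein Online Aggregation has optimal deviations, but a larger regret bound. We prove that, for analytic proper losses, no procedure is optimal in both senses, and we determine the trade-off. If the regret never exceeds $\log M+\delta$, the excess risk at confidence $1-e^{-x}$ must contain an additional term of order $\sqrt{xT}/n$. Here $T=\min\{\log(1/\delta),n\}$ for the logarithmic loss, and $T$ is of order $\min\{\log(1/\delta),\log n\}$ for every other loss. A new procedure matches this bound by recycling the weight that the aggregating algorithm discards. For the square loss we obtain the sharp constant and the limiting minimax tail of the cumulative predictive risk, which is half-normal.

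## 1 Introduction and main results

Observations $(X_1,Y_1),(X_2,Y_2),\dots$ with $Y_t\in[-1,1]$ arrive one at a time, and $\mathcal D_t$ denotes the first $t$ of them. An online learner $f=(f_t)_{t\ge0}$ predicts $Y_t$ by $f_{t-1}(X_t)$, where $f_{t-1}$ is built from $\mathcal D_{t-1}$. Predictions lie in a compact interval $\mathcal C\subset[-1,1]$ of positive length. Following Wintenberger [17], we evaluate $f$ by its cumulative predictive risk
$$
R_n(f)=\sum_{t=1}^n\mathbb E_{t-1}\big[\ell(Y_t,f_{t-1}(X_t))\big],\qquad \mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal D_{t-1}].
$$

We are given $M\ge2$ online learners $f_1,\dots,f_M$, called experts, whose predictions at time $t$ are $z_{1,t},\dots,z_{M,t}$. A *procedure* $\hat f$ is any measurable rule that computes a prediction $\hat z_t$ from $Y_1,\dots,Y_{t-1}$ and the experts' predictions up to time $t$. Its excess losses, regrets and second order terms are
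$$
\ell_{j,t}=\ell(Y_t,z_{j,t})-\ell(Y_t,\hat z_t),\qquad r_{j,n}=-\sum_{t=1}^n\ell_{j,t},\qquad V_{j,n}=\sum_{t=1}^n\ell_{j,t}^2 .
$$
In the *iid setting* the observations are iid and the experts are fixed functions. We then write $\bar R(f)=\mathbb E[\ell(Y,f(X))]$ and call $\bar f=n^{-1}\sum_{t<n}\hat f_t$ the batch version of $\hat f$. For a convex loss, $n\bar R(\bar f)\le R_n(\hat f)$.

We work throughout with proper losses that satisfy the following condition.

**(A)** $\partial_z\ell(y,z)=(z-y)h(z)$, where $h$ is positive and analytic on a neighbourhood of $\mathcal C$, and $\max_{z\in\mathcal C}(1-z^2)h(z)=1$.

The last requirement only fixes the unit of loss: it sets the mixability constant to 1, see [8, 5]. The function
$$
\gamma(z)=1-(1-z^2)h(z)\in[0,1]
$$
vanishes identically exactly when $\ell$ is the logarithmic loss. Otherwise it has finitely many zeros in $\mathcal C$, and $k\ge1$ denotes their largest order. By the *square loss* we mean $(y-z)^2/2$ on $\mathcal C=[-1,1]$, for which $\gamma(z)=z^2$ and $k=2$.

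**Definition 1.1.** Let $0\le\delta\le1$. A procedure is *$\delta$-optimal for the regret* if $r_{j,n}\le\log M+\delta$ for all $j$, all $n$ and all sequences of predictions and outcomes. As in [17], it is *optimal in deviation* with constant $C_0$ if, in the iid setting, for all $n$ and $x>0$,
$$
\bar R(\bar f)-\min_j\bar R(f_j)\le C_0\,\frac{\log M+x}{n}\qquad\text{with probability at least }1-e^{-x}.
$$

The aggregating algorithm [16, 8] is $0$-optimal, and no negative $\delta$ is feasible. For convex losses its batch version has expected excess risk at most $\log(M)/n$ [2]. However, Audibert [1] showed that its deviations are of order $n^{-1/2}$. Exponential weights without averaging are also suboptimal in deviation [13, 12].

Bernstein Online Aggregation [17] was the first online procedure proved optimal in deviation. Other such procedures appear in [10, 11]. Their regret bounds exceed $\log M$ by a constant factor, because part of the curvature of the loss is spent on a second order term.

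Wintenberger [17, Section 1] attributes the failure of exponential weights to the difference between the two notions of optimality. The lower bounds just cited concern particular algorithms, so they do not show that a conflict exists. To our knowledge, it was not known whether one procedure can be optimal in both senses. Nor was it known whether any $0$-optimal procedure can beat $n^{-1/2}$. Both questions are governed by
$$
T_{n,\delta}=\begin{cases}\min\{\log(1/\delta),\,n\}&\text{for the logarithmic loss,}\\[2pt] \min\{\log(1/\delta),\,\tfrac k2\log n\}&\text{for any other loss,}\end{cases}
$$
with $\log(1/0)=\infty$. Our main result is a lower bound for all procedures.

**Theorem 1.1.** *For every $\varepsilon>0$ there is a constant $K$, depending only on $\varepsilon$ and the loss, with the following property. Let $\hat f$ be $\delta$-optimal for the regret, and let*
$$
\log M\le T\le\min\{T_{n,\delta},\,n/K\},\qquad K\le x\le T/K .
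$$
*Then there is an iid setting in which, with probability larger than $e^{-x}$,*
$$
R_n(\hat f)-\min_jR_n(f_j)\ge(4-\varepsilon)\sqrt{xT}.
$$
*If moreover $x\ge K\log T$, the same statement holds for $n\big(\bar R(\bar f)-\min_j\bar R(f_j)\big)$.*

Taking $x=K\log T$ shows that **no $0$-optimal procedure is optimal in deviation**. For fixed $M$ and small $\delta>0$, it shows that $C_0$ is at least of order $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$.

The bound is attained by Recycling Online Aggregation (ROA), described in Figure 1. The weights $w_{j,t}$ are those of the aggregating algorithm. Their sum decreases whenever the mixability inequality is strict. ROA moves the released mass to a second family of weights, which controls $V_{j,n}$.

> *Parameter:* $\delta\in[0,1]$.
>
> *Initialization:* $w_{j,0}=e^{-\delta}/M$ and $v_{j,0}=(1-e^{-\delta})/M$.
>
> *For each round $t\ge1$:*
>
> 1. With $\pi_j=w_{j,t-1}+v_{j,t-1}/2$, predict the solution $\hat z_t$ of
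> $$\sum_j\pi_je^{\ell(1,z)-\ell(1,z_{j,t})}=\sum_j\pi_je^{\ell(-1,z)-\ell(-1,z_{j,t})}.$$
> 2. Observe $Y_t$ and set
> $$w_{j,t}=w_{j,t-1}e^{-\ell_{j,t}},\qquad v_{j,t}=v_{j,t-1}\frac{1+e^{-\ell_{j,t}}}2+\frac{s_t}M,$$
> where $s_t$ is determined by $\sum_j(w_{j,t}+v_{j,t})=1$.

*Figure 1: The ROA procedure.*

Below, $c$ and $C$ are positive constants that depend only on the loss and may change from line to line.

**Theorem 1.2.** *ROA is $\delta$-optimal for the regret. In any stochastic environment, for every $j$, $n$ and $x>0$, with probability at least $1-e^{-x}$,*
$$
R_n(\hat f)-R_n(f_j)\le\log M+\delta+C\Big(\sqrt{x\,(T_{n,\delta}+\log M)}+x\Big).
$$
*For the square loss, the variant of Section 3.2 is $\delta$-optimal and satisfies the same statement with the right-hand side*
$$
\log M+\delta+4\sqrt{x\,\big(T_{n,\delta}+C\sqrt{T_{n,\delta}}+C\log M\big)}+4x .
$$

Neither procedure uses $n$ or $x$. For $x\ge K$, the two theorems match up to a constant whenever $\sqrt{xT_{n,\delta}}$ dominates the usual rate $\log M+x$. For the square loss the constant 4 is sharp.

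The behaviour at $\delta=0$ depends on the loss. For the logarithmic loss, optimal regret forces the slow rate $n^{-1/2}$. For every other convex loss satisfying (A), ROA keeps exactly the regret bound of the aggregating algorithm and reduces its deviations to order $\sqrt{x\log n}/n$. For any convex loss and any fixed $\delta>0$, ROA is optimal in deviation with $C_0\le C\sqrt{1+\log(1/\delta)}$. An arbitrarily small additive constant in the regret therefore suffices, in place of the multiplicative constants of [17, 10, 11].

For the square loss in general environments, we also determine the answer at every fixed confidence level.

**Theorem 1.3.** *Consider the square loss, and fix $M\ge2$ and $u>0$. As $T=\log\min\{n,1/\delta\}\to\infty$,*
$$
\inf_{\hat f}\ \sup\ \mathbb P\Big(R_n(\hat f)-R_n(f_1)>u\sqrt{8T}\Big)\longrightarrow\mathbb P(|\mathcal N|>u),
$$
*where $\mathcal N$ is standard normal. The infimum is over $\delta$-optimal procedures, and the supremum is over all experts and all stochastic environments.*

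The lower bounds rest on a rigidity property: a $\delta$-optimal procedure must imitate a Bayes predictor, except on an event of Bayes probability about $e^{-T}$. We place the mean of the data near the midpoint of two close experts, so that the procedure has no time to escape this constraint. The posterior log-odds then form an almost centred random walk, which can favour the worse expert throughout.

Several of our tools are borrowed. The rigidity argument combines the redundancy–capacity identity (see [14]) with a change of measure, as in constrained risk inequalities [3]. Our predictions come from defensive forecasting [4]. The factor $(1+e^{-\ell_{j,t}})/2$ is a Soft-Bayes update [15], and the uniform redistribution of mass recalls Fixed Share [9]. Unbalanced initial weights were used to protect a benchmark in [6]. The stochastic conversion is that of [17] with tuned constants.

Section 2 gathers preliminary inequalities. Section 3 proves second order regret bounds for ROA. Section 4 proves the three theorems.

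## 2 Preliminaries

A *sign* is a random variable with values in $\{-1,1\}$. We write
$$
\Delta(y,z,z')=\ell(y,z')-\ell(y,z)=\int_z^{z'}(s-y)h(s)\,ds .
$$
This function is affine in $y$ and satisfies $|\Delta|\le C|z-z'|$. Let $B=\max|\Delta|$, so that $B=2$ for the square loss.

### 2.1 The surplus in the mixability inequality

**Lemma 2.1.** *Let $z,z'\in\mathcal C$ and let $Y$ be a sign with mean $z$. Then*
$$
\mathbb E\big[e^{-\Delta(Y,z,z')}\big]\le1-g(z,z'),\qquad g(z,z')=\frac12\int_z^{z'}\!\!\int_z^s(1-\gamma(s))\,\gamma(r)\,dr\,ds\ \ge0 .
$$
*If the loss is not logarithmic, then $g(z,z')\ge c|z-z'|^{k+2}$.*

*Proof.* By symmetry and continuity we may assume $-1<z<z'<1$. For $z\le s\le z'$ and $y=\pm1$, put
$$
\Gamma(s)=\int_z^s\gamma(r)\,dr,\qquad a_y(s)=\int_z^s\frac{\gamma(r)}{1+yr}\,dr\ge\frac{\Gamma(s)}2 .
$$
Since $(y-r)h(r)=y(1-\gamma(r))/(1+yr)$, we have
$$
(1+yz)e^{-\Delta(y,z,s)}=(1+ys)e^{-ya_y(s)}.
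$$
Hence $G(s)=\mathbb E[e^{-\Delta(Y,z,s)}]$ satisfies
$$
G'(s)=\frac{1-\gamma(s)}2\big(e^{-a_1(s)}-e^{a_{-1}(s)}\big)\le-(1-\gamma(s))\sinh\frac{\Gamma(s)}2\le-(1-\gamma(s))\frac{\Gamma(s)}2 .
$$
Integrating from $G(z)=1$ gives the first claim.

Let $I_1$ and $I_2$ be the left and right halves of $[z,z']$. Then $g\ge\frac12\int_{I_1}\gamma\int_{I_2}(1-\gamma)$. Both $\gamma$ and $1-\gamma$ have finitely many zeros, of order at most $k$. So each has integral at least $cl^{k+1}$ over any subinterval of $\mathcal C$ of length $l$. This proves the second claim when $z'-z$ is bounded away from zero. When $z'-z$ is small, one of the two functions exceeds $1/4$ on all of $[z,z']$, and the claim follows again. ∎

**Lemma 2.2.** *For the square loss, with $Y$ as above and $\Delta=\Delta(Y,z,z')$, we have $\mathbb E[e^{-\Delta/2+\Delta^2/8}]\le1$.*

*Proof.* Let $m=(z+z')/2$ and $\alpha=(z-z')/2$, so that $\Delta=2\alpha(Y-m)$ and $\mathbb E[Y-m]=\alpha$. Since $(Y-m)^2=1-m^2-2m(Y-m)$, the exponent equals
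$$
-\lambda(Y-m)+\alpha^2(1-m^2)/2,\qquad \lambda=\alpha+\alpha^2m .
$$
By Hoeffding's lemma, the logarithm of the expectation is at most
$$
-\lambda\alpha+\frac{\lambda^2}2+\frac{\alpha^2(1-m^2)}2=\frac{\alpha^2m^2(\alpha^2-1)}2\le0 .\qquad∎
$$

Defensive forecasting turns these inequalities into deterministic ones. Let $F(y,z)$ be convex in $y$. Suppose that $F(1,z)=F(-1,z)$, or that $z=\pm1$ and $F(z,z)\ge F(-z,z)$. Then, for a sign $Y$ with mean $z$,
$$
F(y,z)\le\mathbb E[F(Y,z)]\qquad\text{for all }y\in[-1,1].\tag{1}
$$

### 2.2 The invariance principle for martingales

Theorem 1.3 uses the following classical result [7]. Consider a sequence of martingales $Z$ started at 0, whose increments are bounded by constants tending to 0. Assume that their predictable quadratic variations satisfy $\langle Z\rangle_\infty=\infty$. Then the piecewise linear paths through the points $(\langle Z\rangle_t,Z_t)$ converge in law to a standard Brownian motion, for the topology of uniform convergence on compact sets.

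## 3 Second order regret bounds for the ROA procedure

This section is deterministic. In the proofs we fix an expert $j$, omit its index when possible, and put $u_t=\hat z_t-z_{j,t}$.

### 3.1 Regret bounds for general losses

Let $a=2B^{-2}\log\cosh(B/2)$. Since $s^{-2}\log\cosh s$ decreases on $(0,\infty)$,
$$
\frac{1+e^{-l}}2=e^{-l/2}\cosh(l/2)\ge e^{(-l+al^2)/2}\qquad\text{for }|l|\le B.\tag{2}
$$

**Theorem 3.1.** *ROA is well defined, and for all $j$ and $n$,*
$$
r_{j,n}\le\log M+\delta,\qquad r_{j,n}+aV_{j,n}\le C(T_{n,\delta}+\log M).
$$

*Proof.* Suppose that the weights at time $t-1$ are nonnegative. In Step 1, the ratio of the left side to the right side is continuous and strictly decreasing in $z$. It is at least 1 at $\min_iz_{i,t}$ and at most 1 at $\max_iz_{i,t}$. So $\hat z_t$ exists and is unique. By (1) and Lemma 2.1,
$$
s_t=\sum_i\pi_i(1-e^{-\ell_{i,t}})\ge\sum_i\pi_i\,g(\hat z_t,z_{i,t})\ge w_{j,t-1}\,g(\hat z_t,z_{j,t})\ge0.\tag{3}
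$$
By induction, all weights lie in $[0,1]$. As $w_{j,t}=e^{r_t-\delta}/M$, the first bound follows.

For $\delta>0$, inequality (2) gives $1\ge v_n\ge\frac\delta{2M}e^{(r_n+aV_n)/2}$, that is,
$$
r_n+aV_n\le2\log(2M/\delta).\tag{4}
$$
We also have $r_n+aV_n\le\log M+1+aB^2n$. These two bounds settle the logarithmic case.

For any other loss, let $\tau$ be the first time at which $|u_t|\ge1/n$. For $t\le\min\{\tau,n\}$ we have $|r_t|+V_t\le C$, so we may assume $\tau\le n$. By (3) and Lemma 2.1, $s_\tau\ge cn^{-k-2}/M$. By (2),
$$
1\ge v_n\ge\frac{s_\tau}M\exp\Big(\frac{r_n-r_\tau+a(V_n-V_\tau)}2\Big).
$$
Hence $r_n+aV_n\le2(k+2)\log n+4\log M+C$. Together with (4), this proves the theorem. ∎

### 3.2 A sharp version for the square loss

For the square loss, the preceding proof recycles a mass of order $n^{-4}$, whereas the sharp constant requires a mass close to $n^{-1}$. That much is released by the time $\sum u_t^2$ reaches 1, unless $w_{j,t}$ has collapsed in the meantime. We prevent the collapse with a third family of weights, which bets against each expert.

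Start from $w_{j,0}=e^{-\delta}/M$ and $v_{j,0}=v'_{j,0}=(1-e^{-\delta})/(2M)$. At time $t$, put $\beta_t=\sqrt{\log(1+t)}$, $\Delta_j=\Delta(y,z,z_{j,t})$ and
$$
F_t(y,z)=\sum_j\Big(w_{j,t-1}e^{-\Delta_j}+v_{j,t-1}e^{-\Delta_j/2+\Delta_j^2/8}+v'_{j,t-1}e^{\beta_t(z-z_{j,t})(y-z)-\beta_t^2(z-z_{j,t})^2/2}\Big).
$$
The round has three steps.

1. Predict the smallest zero $\hat z_t\in[-1,1]$ of $F_t(1,\cdot)-F_t(-1,\cdot)$. If there is none, predict the constant sign of this function.
2. Multiply each weight by its factor in $F_t(Y_t,\hat z_t)$.
3. Add $s_t/(2M)$ to each $v_j$ and each $v'_j$, where $s_t=1-F_t(Y_t,\hat z_t)$.

**Theorem 3.2.** *For all $j$ and $n$, this procedure satisfies*
$$
r_{j,n}\le\log M+\delta,\qquad r_{j,n}+\tfrac14V_{j,n}\le2T_{n,\delta}+C\big(\sqrt{T_{n,\delta}}+\log M\big).
$$

*Proof.* The three factors are convex in $y$. Inequality (1), Lemmas 2.1 and 2.2 and Hoeffding's lemma show by induction that the weights are nonnegative and sum to 1, and that
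$$
s_t\ge c\,w_{j,t-1}u_t^4\ge\frac cM\,e^{r_{t-1}}u_t^4 .\tag{5}
$$
As before, $r_t\le\log M+\delta$ and $r_n+V_n/4\le2\log(4M/\delta)$. It remains to prove the second bound with $\log n$ in place of $T_{n,\delta}$.

Since $|\ell_{j,t}|\le2|u_t|$, we may assume $\sum_{t\le n}u_t^2\ge1$. Let $\tau$ be the first time at which this sum reaches 1. Then $\sum_{t\le\tau}u_t^2\le5$ and $V_\tau\le20$. Put $E=\log M+\sqrt{\log n}$. We claim that
$$
\sum_{t\le\tau}s_t\ge n^{-1}e^{-CE}.\tag{6}
$$

Let $\tau_0$ be the first time at which $|u_t|\ge1/(2t^2)$. Then $\tau_0\le\tau$, and $|r_t|\le4$ for $t\le\tau_0$. By (5), $s_{\tau_0}\ge c\tau_0^{-8}/M$. This proves (6) if $\tau_0^8\le n$.

Otherwise $\beta_{\tau_0}\ge\beta_n/\sqrt8$. Put $\xi_i=u_i(Y_i-\hat z_i)$ and $\Xi_t=\sum_{\tau_0<i\le t}\xi_i$, and let $t^*$ maximize $\Xi_t$ over $\tau_0\le t\le\tau$. Summation by parts gives
$$
\sum_{\tau_0<i\le t^*}\beta_i\xi_i=\beta_{\tau_0}\Xi_{t^*}+\sum_{\tau_0<i\le t^*}(\beta_i-\beta_{i-1})(\Xi_{t^*}-\Xi_{i-1})\ge\beta_{\tau_0}\Xi_{t^*}.
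$$
Therefore
$$
1\ge v'_{t^*}\ge\frac{s_{\tau_0}}{2M}\exp\Big(\beta_{\tau_0}\Xi_{t^*}-\frac52\beta_n^2\Big),
$$
which implies $\Xi_{t^*}\le CE$. Since $\ell_{j,t}=\xi_t+u_t^2/2$, we get $r_t\ge-CE$ for all $t\le\tau$. By the Cauchy–Schwarz inequality, $\sum_{t\le\tau}u_t^4\ge1/n$. Summing (5) now proves (6).

Finally,
$$
1\ge v_n\ge\sum_{t\le\tau}\frac{s_t}{2M}\exp\Big(\frac{r_n-r_t}2+\frac{V_n-V_t}8\Big).
$$
Using $r_t\le\log M+1$, $V_t\le20$ and (6), we obtain $r_n/2+V_n/8\le\log n+CE$. ∎

## 4 Optimality of the ROA procedure in a stochastic environment

### 4.1 The stochastic conversion

**Lemma 4.1.** *For any procedure, any environment, any $j$ and any $\eta,x>0$, with probability at least $1-e^{-x}$,*
$$
R_n(\hat f)-R_n(f_j)\le r_{j,n}+\eta V_{j,n}+\Big(B+\frac1{2\eta}\Big)x.\tag{7}
$$
*Suppose in addition that $r_{j,n}\le A_0$ and $r_{j,n}+aV_{j,n}\le A_0+A_1$ always hold, for some $a,A_1>0$. Then, with probability at least $1-e^{-x}$,*
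$$
R_n(\hat f)-R_n(f_j)\le A_0+\sqrt{2xA_1/a}+\Big(B+\frac1{2a}\Big)x.\tag{8}
$$

*Proof.* Let $1/\lambda=B+1/(2\eta)$. The products of the factors $(1+\lambda\ell_{j,t})\exp(-\lambda\mathbb E_{t-1}[\ell_{j,t}])$ form a positive supermartingale started at 1. Moreover,
$$
\log(1+\lambda l)\ge\lambda l-\frac{\lambda^2l^2}{2(1-\lambda B)}=\lambda(l-\eta l^2)\qquad\text{for }l\ge-B.
$$
Markov's inequality gives (7).

For $\eta\le a$, a convex combination of the two assumed bounds gives $r_{j,n}+\eta V_{j,n}\le A_0+\eta A_1/a$. The choice $\eta=\min\{a,\sqrt{ax/(2A_1)}\}$ yields (8). ∎

Theorem 1.2 follows from (8) and Theorems 3.1 and 3.2, with $a=1/4$ and $B=2$ in the second case.

### 4.2 Optimal regret forces Bayesian predictions

For the lower bounds we take $X_t\in\mathcal C^M$ and let $f_j(X)=X^j$ be the $j$th coordinate. If $Y$ has mean $\mu\in\mathcal C$, the excess risk of the prediction $z$ over the prediction $\mu$ is
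$$
D(\mu,z)=\int_\mu^z(s-\mu)h(s)\,ds\ge c(z-\mu)^2 .
$$
Replacing $h(s)$ by $1/(1-s^2)$ gives the Kullback–Leibler divergence $\mathcal K(\mu,z)$ between signs with means $\mu$ and $z$. On any subinterval of $(-1,1)$ where $\gamma\le\bar\gamma$, we thus have $D\ge(1-\bar\gamma)\mathcal K$.

Fix $I=[m-d,m+d]\subset\mathcal C\cap(-1,1)$. Let $X^*$ have its first $\lfloor M/2\rfloor$ coordinates equal to $m+d$ and the others equal to $m-d$. Under $\mathbb P_\mu$, we take $X_t=X^*$ and let the $Y_t$ be iid signs with mean $\mu$. Define $\theta$ and $m_0$ by
$$
\log\frac{1+y(m+d)}{1+y(m-d)}=\theta(y-m_0),\qquad y=\pm1,
$$
and set
$$
W_t=\sum_{i\le t}(Y_i-m_0),\qquad \frac{q_t}{1-q_t}=\frac{\lfloor M/2\rfloor}{\lceil M/2\rceil}\,e^{\theta W_t},\qquad b_t=m-d+2dq_{t-1}.
$$
If the mean of the data is the prediction of a uniformly chosen expert, then $q_t$ is the posterior probability of $m+d$, and $b_t$ is the Bayes prediction.

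**Lemma 4.2.** *Let $I'$ be a closed interval of length $2d'$ with $I\subset I'\subset\mathcal C\cap(-1,1)$. Suppose that $\max_jr_{j,n+n'}\le\log M+\delta$ for all sequences of length $n+n'$. Then*
$$
\mathbb E_{m-d}\Big[\sum_{t\le n}(\hat z_t-b_t)^2\Big]\le C\Big(\delta+\log M\cdot\max_{I'}\gamma+Me^{-n'd'^2/4}\Big).
$$

*Proof.* Let $J$ be uniform on $\{1,\dots,M\}$. Take $X_t=X^*$ for $t\le n$. In the next $n'$ rounds, draw the coordinates of $X_t$ independently and uniformly from the two endpoints of $I'$. Given $J$ and the inputs, let the $Y_t$ be independent signs with means $X_t^J$. Use the definition $b_t=\mathbb E[Y_t\mid\mathcal D_{t-1},X_t]\in I'$, which agrees with the previous one for $t\le n$. Then
$$
\log M+\delta\ge\mathbb E[r_{J,n+n'}]=\sum_t\mathbb E[D(b_t,\hat z_t)]+\sum_t\mathbb E[D(X_t^J,b_t)].
$$
By the chain rule for mutual information, $\sum_t\mathbb E[\mathcal K(X^J_t,b_t)]=\log M-H$, where $H$ is the conditional entropy of $J$ given $\mathcal D_{n+n'}$. Hence
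$$
\sum_t\mathbb E[D(b_t,\hat z_t)]\le\delta+\log M\cdot\max_{I'}\gamma+H.\tag{9}
$$

Let $\Lambda_i$ be the likelihood ratio of $i$ to $J$ over the last $n'$ rounds. The two laws of signs used in these rounds are at total variation distance $d'$, so their Hellinger affinity is at most $\sqrt{1-d'^2}$. Since $\log(1+s)\le\sqrt s$,
$$
H\le\mathbb E\Big[\log\Big(1+\sum_{i\ne J}\Lambda_i\Big)\Big]\le\mathbb E\Big[\sum_{i\ne J}\sqrt{\Lambda_i}\Big]\le M\Big(\frac{1+\sqrt{1-d'^2}}2\Big)^{n'}\le Me^{-n'd'^2/4}.
$$
To conclude, note that the law of $\mathcal D_n$ is at least $\frac12\mathbb P_{m-d}$. ∎

Letting $n'\to\infty$ and shrinking $I'$ to a zero of $\gamma$ in (9) confirms that $\delta<0$ is infeasible.

From now on we work along a sequence of parameters and $\delta$-optimal procedures such that
$$
T\to\infty,\qquad T/n\to0,\qquad\log M\le T\le T_{n,\delta}.
$$
Inequalities are asserted far enough along the sequence. We fix $\varepsilon\in(0,1)$, and constants may now also depend on $\varepsilon$.

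Let $z_0$ be a zero of $\gamma$ of order $k$, or any point of $\mathcal C$ for the logarithmic loss. In both cases $\sigma^2=1-z_0^2>0$. Put
$$
d=\sigma\sqrt{2(1-\varepsilon)T/n}
$$
and choose $I$ so that it contains $z_0$. A Taylor expansion gives $\theta\sim2d/\sigma^2$ and $m_0=m+O(d^2)$. Moreover,
$$
\max_I\gamma\le e^{-T+O(\log T)},\tag{10}
$$
because this maximum is either zero or at most $Cd^k$, and in the second case $n^{-k/2}\le e^{-T}$.

We will change measure as follows. If $\mu\in I$ and $n(\mu-m_0)^2/(2\sigma^2)\sim(1-\varepsilon)L$ for some sequence $L>0$, then every event $\mathcal E$ depending on $\mathcal D_n$ satisfies
$$
\mathbb P_{m_0}(\mathcal E)\le e^{(1-\varepsilon/2)L}\,\mathbb P_\mu(\mathcal E)+e^{-cL}.\tag{11}
$$
Indeed, under $\mathbb P_{m_0}$ the log-likelihood ratio is a sum of $n$ iid terms bounded by $C|\mu-m_0|$, with total mean $n\mathcal K(m_0,\mu)\sim(1-\varepsilon)L$. By Hoeffding's inequality it exceeds $(1-\varepsilon/2)L$ with probability at most $e^{-cL}$.

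**Lemma 4.3.** *Let $\mathcal A=\{\sum_{t\le n}(\hat z_t-b_t)^2\le1/T\}$.*

*(i) $\mathbb P_{m_0}(\mathcal A)\ge1-e^{-cT}$.*

*(ii) If $t_0\le n$ and $t_0\to\infty$, then $\mathbb P_{m_0}\big(\sum_{t<n}q_t\le t_0+Cn/T\big)\ge c\,(t_0/n)^C$.*

*(iii) For $\mu\in I$ and $1\le t_1\le n$, we have $\mathbb E_\mu\big[d^2\sum_{t=0}^{t_1}q_t(1-q_t)\big]\le C\sqrt{Tt_1/n}$.*

*Proof.* (i) Apply Lemma 4.2 with $I'=I$ and $n'\to\infty$. With (10), $\delta\le e^{-T}$ and Markov's inequality, it gives $\mathbb P_{m-d}(\mathcal A^c)\le e^{-T+O(\log T)}$. Then use (11) with $\mu=m-d$ and $L=T$.

(ii) The events $\{W_l\le-4\sqrt l\}$ and $\{\max_{t\le l}W_t\le2\sqrt l\}$ are both decreasing in the $Y_t$. For large $l$ the first has probability at least $c$, by the Berry–Esseen theorem. The second has probability at least $3/4$, by Kolmogorov's inequality. By Harris's inequality, their intersection has probability at least $3c/4$.

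Impose this intersection on the increments of $W$ over each of the blocks $(0,t_0]$, $(t_0,2t_0]$, $(2t_0,4t_0],\dots$, with $l$ the length of the block. At most $2+\log_2(n/t_0)$ blocks cover $(0,n]$, so the probability is at least $c(t_0/n)^C$. By induction, $W_t\le-4\sqrt t$ at the end of each block, and hence $W_t\le-\sqrt t$ for all $t_0\le t\le n$. As $q_t\le e^{\theta W_t}$,
$$
\sum_{t<n}q_t\le t_0+\sum_{t\ge1}e^{-\theta\sqrt t}\le t_0+2/\theta^2\le t_0+Cn/T.
$$

(iii) We have $q_t(1-q_t)\le2e^{-\theta|W_t|}$. For $t\ge1$, the variable $W_t$ lives on a lattice of span 2 and its atoms have mass at most $C/\sqrt t$. So $\mathbb E_\mu[q_t(1-q_t)]\le C/(\theta\sqrt t)$, and it remains to sum over $t$. ∎

Finally, for $\mu,z'\in I$ and $z\in\mathcal C$,
$$
|D(\mu,z)-D(\mu,z')|\le C\big(d|z-z'|+|z-z'|^2\big).\tag{12}
$$
On $\mathcal A$, the Cauchy–Schwarz inequality therefore gives, for any $\mu_1,\dots,\mu_n\in I$,
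$$
\sum_{t\le n}|D(\mu_t,\hat z_t)-D(\mu_t,b_t)|\le C.\tag{13}
$$

### 4.3 The lower bound in the iid setting

*Proof of Theorem 1.1.* If no $K$ worked, there would be a sequence of counterexamples as in Section 4.2 with $x\to\infty$ and $x/T\to0$. For the batch statement we would also have $x/\log T\to\infty$. It therefore suffices to prove the bounds along such sequences with the constant $4(1-\varepsilon)^2-o(1)$, for every $\varepsilon\in(0,1)$.

The environment is $\mathbb P_\mu$ with
$$
\mu=m_0+\sigma\sqrt{2(1-\varepsilon)x/n}\in I .
$$
Let $\Phi(z)=D(\mu,z)-D(\mu,m+d)$ be the excess risk of $z$ over the first expert. For the logarithmic loss, $\Phi(m-d)=\theta(\mu-m_0)$. For other losses the correction is $O(d^2\max_I\gamma)$. By (10),
$$
n\Phi(m-d)=n\theta(\mu-m_0)+o(1)\sim4(1-\varepsilon)\sqrt{xT}.\tag{14}
$$
By (11) with $L=x$,
$$
\mathbb P_\mu(\mathcal E)\ge e^{-x}\,e^{\varepsilon x/2}\big(\mathbb P_{m_0}(\mathcal E)-e^{-cx}\big).\tag{15}
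$$

*Cumulative predictive risk.* Let $\mathcal E$ be the event on which $\mathcal A$ holds and
$$
\sum_{t<n}q_t\le\lceil\varepsilon n\rceil+Cn/T,\qquad d^2\sum_{t<n}q_t(1-q_t)\le x^{1/4}\sqrt T.
$$
By Lemma 4.3 and Markov's inequality, $\mathbb P_{m_0}(\mathcal E)\ge c$. So (15) gives $\mathbb P_\mu(\mathcal E)>e^{-x}$. Since $\Phi''\le C$ and $\Phi(m+d)=0$,
$$
\Phi(b_{t+1})\ge(1-q_t)\Phi(m-d)-Cd^2q_t(1-q_t).
$$
On $\mathcal E$, (13) and (14) now give
$$
R_n(\hat f)-R_n(f_1)=\sum_{t\le n}\Phi(\hat z_t)\ge\big(4(1-\varepsilon)^2-o(1)\big)\sqrt{xT}.
$$

*Batch version.* Let $\mathcal E$ be the intersection of $\mathcal A$ with the event of Lemma 4.3(ii) for $t_0=\lceil n/T\rceil$. Then $\mathbb P_{m_0}(\mathcal E)\ge cT^{-C}$. As $x/\log T\to\infty$, (15) again gives $\mathbb P_\mu(\mathcal E)>e^{-x}$. On $\mathcal E$,
$$
|\bar f(X^*)-(m-d)|\le\frac1{\sqrt{nT}}+\frac{2d}n\sum_{t<n}q_t\le\frac{Cd}T .
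$$
By (12), $n\Phi(\bar f(X^*))\ge n\Phi(m-d)-C$, and (14) concludes the proof. ∎

Knowing the horizon does not help. If the loss is not logarithmic, the first statement of Theorem 1.1 holds when the regret bound is assumed only at time $n$. To see this, set $n'=\lceil n/T\rceil$ and run the proof on the first $n-n'$ rounds, applying Lemma 4.2 with $d'=\sqrt{8T/n'}$. Its right-hand side is still at most $e^{-T+O(\log T)}$, because $d'^k\le CT^kn^{-k/2}$. The last $n'$ rounds contribute at least $-Cn'd^2\ge-C$ to the excess risk. In particular, the lower bound applies to the exact minimax strategy of the $n$-round game.

Theorem 1.1 also shows that the second order bound of Theorem 3.2 is sharp for individual sequences.

**Corollary 4.4.** *Consider the square loss and fix $M$. As $T_{n,\delta}\to\infty$, the infimum over $\delta$-optimal procedures of the worst-case value of $\max_j(r_{j,n}+V_{j,n}/4)$ is $(2+o(1))T_{n,\delta}$.*

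*Proof.* Theorem 3.2 gives the upper bound. Conversely, suppose a $\delta$-optimal procedure guarantees the value $A>0$. Compare (8) with Theorem 1.1 for $T=T_{n,\delta}$ and $x=\sqrt T$:
$$
(4-o(1))\sqrt{xT}\le\log M+1+\sqrt{8xA}+4x .
$$
Hence $A\ge(2-o(1))T$. ∎

### 4.4 The limiting tail for the square loss

*Proof of Theorem 1.3.* Write $S=R_n(\hat f)-R_n(f_1)$ and fix $\varepsilon\in(0,1)$.

*Upper bound.* Use the procedure of Section 3.2 along an arbitrary sequence of environments. If $V_{1,n}>8(1+\varepsilon)T$, Theorem 3.2 gives $r_{1,n}+\varepsilon V_{1,n}/10\le0$ for large $T$. By (7) with $\eta=\varepsilon/10$ and $x=T^{1/4}$, the probability that this occurs together with $S>u\sqrt{8T}$ tends to 0.

Let $\tau$ be the first time at which $V_{1,t}>8(1+\varepsilon)T$, capped at $n$, and let $Z_t=\sum_{i\le t}(\ell_{1,i}-\mathbb E_{i-1}[\ell_{1,i}])$. If $V_{1,n}\le8(1+\varepsilon)T$, then
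$$
S=r_{1,n}+Z_n\le\log M+1+Z_\tau .
$$
The stopped martingale $\sum_{t\le\tau}(\mathbb E_{t-1}[\ell_{1,t}^2]-\ell_{1,t}^2)$ has variance at most $4\mathbb E[V_{1,\tau}]=O(T)$. So $\langle Z\rangle_\tau\le8(1+2\varepsilon)T$ with probability tending to 1.

Extend $Z$ beyond time $n$ by independent fair signs and apply Section 2.2 to $Z/\sqrt{8T}$. By the reflection principle,
$$
\limsup\mathbb P\big(S>u\sqrt{8T}\big)\le\mathbb P\big(\sqrt{1+2\varepsilon}\,|\mathcal N|>u\big).
$$
Now let $\varepsilon\to0$.

*Lower bound.* Use Section 4.2 with $m=m_0=0$ and $\sigma=1$. Fix a small $\alpha>0$, and put $n_0=\lfloor\alpha n\rfloor$ and $\kappa=\alpha^{-2}n^{-1/2}=o(d)$. We generate signs $Y_t$ with conditional means $\mu_t$, and now write $Z_t=\sum_{i\le t}(Y_i-\mu_i)$. Let
$$
\rho=\min\{t\ge n_0:Z_t\le-(u+2\varepsilon)\sqrt n\},\qquad\rho'=\rho+n_0+\lfloor u\sqrt n/\kappa\rfloor .
$$
Take $\mu_t=-\kappa$ for $t\le n_0$, take $\mu_t=\kappa$ for $\rho<t\le\rho'$, and take $\mu_t=0$ otherwise. The environment presents $(X^*,Y_t)$ up to time $\rho'$. Afterwards all experts' predictions and all outcomes are zero, so the excess risk cannot decrease. For small $\alpha$ we have $\rho'-\rho\le2\alpha n$.

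The density of $(Y_t)_{t\le n}$ with respect to fair signs has second moment at most $(1+\kappa^2)^n\le e^{\alpha^{-4}}$. By Lemma 4.3(i), the event $\mathcal A$, defined for the unstopped sequence, still has probability tending to 1. Let $\mathcal E$ be its intersection with the four events
$$
\rho\le(1-2\alpha)n,\qquad \max_{t\le n}Z_t\le\frac{\sqrt n}{2\alpha},
$$
$$
\max_{\rho\le t\le\rho'}(Z_t-Z_\rho)\le\varepsilon\sqrt n,\qquad d^2\sum_{t=0}^{n_0}q_t(1-q_t)\le\varepsilon\sqrt T .
$$
We treat the first by Section 2.2, the next two by Doob's inequality, and the last by Lemma 4.3(iii). With $\mathcal B$ a standard Brownian motion,
$$
\liminf\mathbb P(\mathcal E)\ge\mathbb P\Big(\min_{\alpha\le s\le1-2\alpha}\mathcal B_s<-u-2\varepsilon\Big)-4\alpha^2-\frac{2\alpha}{\varepsilon^2}-C\sqrt\alpha .
$$
As $\alpha\to0$, the right-hand side tends to $\mathbb P(|\mathcal N|>u+2\varepsilon)$.

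On $\mathcal E$ we have $W_t=Z_t+\sum_{i\le t}\mu_i\le-\varepsilon\sqrt n$ for $n_0\le t\le\rho'$. Thus $q_t\le e^{-c\sqrt T}$ in this range. The excess risk of $b_t$ over the first expert is
$$
D(\mu_t,b_t)-D(\mu_t,d)=2d\mu_t(1-q_{t-1})-2d^2q_{t-1}(1-q_{t-1}).
$$
For $t\le n_0$ we have $\mu_t(1-q_{t-1})\ge\mu_t$. Also $\sum_{t\le\rho'}\mu_t\ge u\sqrt n-\kappa$. Summing up to $\rho'$ and using (13), we find that on $\mathcal E$,
$$
S\ge2du\sqrt n-2\varepsilon\sqrt T-O(1)>\big(u\sqrt{1-\varepsilon}-\varepsilon\big)\sqrt{8T}.
$$
Since $u$ and $\varepsilon$ are arbitrary and the law of $|\mathcal N|$ is continuous, the lower bound follows. ∎

Two questions remain open. We do not know the sharp constant for losses other than the square loss. Our lower bound for the batch version also requires $x\ge K\log T$, which leaves a factor $\sqrt{\log\log(1/\delta)}$ between the two bounds on $C_0$.
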